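# Capacity oscillations in the material tempotron at high temporal resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

The material tempotron is a neuron with $N$ binary synapses which classifies sparse spike patterns discretized in $K$ time bins. Replica theory predicts that it stores one bit per synapse when $1\ll K\ll N$. We ask how far the temporal resolution can be increased before this property is lost, and give a rigorous answer for independent inputs, unbiased labels and a freely chosen threshold. With $\pm1$ synapses, one bit per synapse is stored whenever $K\to\infty$ and $K\le N\exp(o(\sqrt{\log N}))$. Beyond this scale, with $\pm1$ or $0/1$ synapses, the capacity oscillates with $K$ according to an explicit formula. It keeps returning to one bit per synapse until $K=N^{1+(1+o(1))/\log_2\log N}$, and then the peaks decay. For $K=N^\gamma$, with $\gamma>1$ and $1/(\gamma-1)$ not an integer, we determine the number of storable patterns including its leading constant. Its exponent is a sawtooth function of $\gamma$.

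## I. Introduction

A neuron which reads the timing of its inputs divides a stimulus into many short windows. Shorter windows give it more occasions to fire, but each of them contains fewer spikes. How these two effects balance is a basic question about temporal coding.

The tempotron of Gütig and Sompolinsky [1] is a simple setting for this question. It classifies a pattern according to whether its potential ever reaches a threshold. Rubin, Monasson and Sompolinsky [2] estimated its capacity for continuous weights, with $N$ synapses and $K\ll N$ effective windows. They observed that even similar weight vectors give nearly independent outputs when $K$ is large. They also expected performance to deteriorate when $K$ is of order $N$, where a window holds only a few spikes.

Baldassi, Braunstein and Zecchina [3] studied the "material" version, in which both time and synapses are discrete. For $1\ll K\ll N$, their replica calculation gives the entropy $(1-\alpha)\log2$ at $\alpha$ patterns per synapse. The capacity is then one, the largest value that binary synapses allow. By comparison, the binary perceptron has capacity about $0.833$, as predicted in [4] and established in [5,6] subject to numerical conditions whose verification is reported in [7]. A capacity tending to one was also obtained for the square wave perceptron, by a second moment argument [8].

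In all these analyses the potential is Gaussian, or treated as such. Here we let $K$ grow with $N$ at an arbitrary rate, so that a bin may contain a few spikes or none. We are not aware of an earlier capacity calculation for the tempotron in this regime. We find that nothing is lost at $K\approx N$. The first loss comes much later, and is caused by the integrality of the potential.

Our lower bounds use the weighted second moment method of Achlioptas and Peres [9]. Wei and Ermon [10] gave a Fourier formulation of that method for constraints of fixed arity. The constraints here have growing arity and random shape, and they must all be satisfied, including the atypical ones. We construct a weighting for which the second moment is asymptotic to the square of the first, so that no sharp threshold theorem is needed.

*a. The model.* We use the model of [3] with unbiased labels. The inputs $\xi^\mu_{it}\in\{0,1\}$, for $i\le N$ and $t\le K$, are independent and equal to $1$ with probability
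$$f=1-2^{-1/K}.$$
The labels $y^\mu\in\{0,1\}$ are independent fair bits, independent of the inputs. The synapses $J_i$ take values in $\{-1,1\}$ or in $\{0,1\}$.

Bin $t$ *fires* if its potential $U_t=\sum_iJ_i\xi_{it}$ is at least $\theta$, and the output is $1$ if some bin fires. Since potentials are integers, we may take $\theta\in\{-N,\dots,N+1\}$. Let $\mathcal V_M$ be the number of pairs $(J,\theta)$ which classify the first $M$ patterns correctly, and let
$$M_c=\max\{M:\mathcal V_M\ge1\}.$$

We identify $J$ with the set $I=\{i:J_i=1\}$ of *on* synapses, and a bin with its set of spikes $B_t=\{i:\xi_{it}=1\}$. The mean number of spikes in a bin is $\lambda=Nf$. Note that $1/2\le Kf\le\log2$.

All limits are for $N\to\infty$ with $K=K(N)$, and "w.h.p." means with probability tending to one. Logarithms are natural unless indicated, and $H$ is the binary entropy in bits. The letters $c,C$ denote positive constants independent of $N$ and $K$.

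## II. Theoretical analysis

This section states the results. The main tool is developed in section III, and the remaining details are given in the Appendices (sections V and VI).

### A. Entropy and capacity

For integers $\theta\ge1$ and for $a>0$, define
$$L_\theta=\frac{K\lambda^\theta}{\theta!},\qquad p_\theta=L_\theta^{-1/\theta},\qquad A_a=\max\{H(p_\theta):L_\theta\ge a\log N\}.\tag{1}$$

**Theorem 1.**

(a) *For $\pm1$ synapses, if $K\to\infty$ and $K\le N$, then $M_c/N\to1$ in probability.*

(b) *For either kind of synapse, if $K\ge N$, then for every $\varepsilon\in(0,1)$, w.h.p.*
$$A_{1+\varepsilon}-\varepsilon\le M_c/N\le A_{1-\varepsilon}+\varepsilon .$$

(c) *In case (a), put $\alpha_c=1$. In case (b), suppose that $A_{1-\varepsilon}$ and $A_{1+\varepsilon}$ have a common limit $\alpha_c$ for some $\varepsilon$. Then, for fixed $0<\alpha<\alpha_c$,*
$$\frac1N\log\mathcal V_{\lfloor\alpha N\rfloor}\to(\alpha_c-\alpha)\log2\quad\text{in probability.}$$

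Formula (1) has a simple meaning. For $K\gg N$, a pattern contains about $L_\theta$ coincidences of $\theta$ spikes. If a fraction $p$ of the synapses is on, each coincidence fires with probability about $p^\theta$. Both outputs have appreciable probability only if $L_\theta p^\theta$ is of order one.

Each threshold therefore forces a density $p_\theta$ on the synapses, and leaves $H(p_\theta)$ bits per synapse for storage. The condition on $L_\theta$ ensures that each of order $N$ patterns contains a coincidence. The theorem says that there is no other obstruction at leading order.

### B. Oscillations

The forced densities form a discrete sequence, which moves as $K$ varies. The capacity drops when this sequence skips over $1/2$. The cause is the same discreteness that prevents maxima of Poisson variables from having a continuous limit law [11].

**Corollary 2.** *Let $K=Ne^{\Delta}$ with $\Delta\ge0$, for either kind of synapse, and let $x>0$ be fixed. In each regime below, the distance from $M_c/N$ to the indicated set tends to zero in probability. Every point of the set is the limit of $M_c/N$ for some sequence $K(N)$ in that regime.*

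| | Regime | Limiting capacities |
|---|---|---|
| 1 | $\Delta\ll\sqrt{\log N}$ | $\{1\}$ |
| 2 | $\Delta\sim x\sqrt{\log N}$ | $[H(1/(1+e^{x^2})),\,1]$ |
| 3 | $\sqrt{\log N}\ll\Delta\ll\log N/\log\log N$ | $[0,1]$ |
| 4 | $\Delta\sim x\log N/\log_2\log N$ | $[0,\,H(\min\{1/2,2^{-x}\})]$ |
| 5 | $\Delta\gg\log N/\log\log N$ | $\{0\}$ |

There are thus two critical resolutions. At the first, troughs appear in the capacity. At the second, $x=1$ in regime 4, the peaks begin to fall. Between the two, multiplying $K$ by a factor $N^{o(1)}$ can turn an optimal device into one which stores $o(N)$ patterns, and back again.

### C. Power-law resolution

In regime 5 the number of stored patterns is sublinear, but it still oscillates. Put
$$\psi(u)=\tfrac12\left(u-\log(1-e^{-u})\right),\qquad R_d=\max_{u>0}\frac{u^{1/d}}{\psi(u)}\quad(d\ge2).$$

**Theorem 3.** *Let $K=N^{\gamma+o(1)}$, for either kind of synapse. If $1+\frac1d<\gamma<1+\frac1{d-1}$ for an integer $d\ge2$, then in probability*
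$$\frac{M_c}{K^{1-1/d}\log N}\to\left(1-\gamma\,\frac{d-1}{d}\right)\frac{(d!)^{1/d}R_d}{\log 2}.$$
*If $\gamma>2$, then $M_c/\log_2N\to2$ in probability.*

As $\gamma$ crosses the interval belonging to $d$, the exponent of $M_c$ rises from $1-1/d^2$ to $1$. It then drops discontinuously, because coincidences of $d$ spikes cease to occur.

## III. Proving that solutions exist: balanced scores

We use two facts about sampling without replacement.

- The moment generating function of a sample sum is at most the one for sampling with replacement [12]. Hence the bounds of Hoeffding and Bernstein apply.
- A hypergeometric variable is distributed as a sum of independent Bernoulli variables [13]. Any such sum with variance $v$ has fourth central moment at most $v+3v^2$.

We will sometimes switch off a few synapses in advance. The others are called *free*, and their number is $N'=(1-o(1))N$. The set $I$ ranges over the $m$-subsets of the free synapses, and $p=m/N'$.

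The *profile* of a bin consists of its number $n_t$ of free spikes and its number of other spikes. In this section all bins and labels are independent, and the free spikes of a bin, given its profile, form a uniform $n_t$-subset. The bins need not be identically distributed.

Write $\mathbb E'$ and $\mathbb P'$ for conditioning on all profiles and labels. Given its profile, the event $F_t$ that bin $t$ fires depends only on the hypergeometric variable $a_t=|B_t\cap I|$. Put
$$\pi_t=\mathbb P'(F_t),\qquad\nu=\sum_t\pi_t .$$
These quantities do not depend on $I$.

A *score* for a pattern is a function $w(I)\ge0$ of its label, its profiles and the counts $a_t$. It is *balanced* if
$$\mathbb E'w=1,\qquad\mathbb E'[w\,(a_t-pn_t)]=0\quad\text{for all }t.$$
It is *faithful* if it vanishes whenever the pattern is misclassified.

### A. Construction and correlations

Fix the profiles, the label $y$ and a set $T$ of bins. Let $O_1$ be the event that some bin of $T$ fires, and let $O_0$ be its complement. For $t\in T$, let $\zeta_t$ be a positive multiple of $a_t-pn_t$, and suppose that a function $h_t$ of $a_t$ satisfies
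$$h_t=0\text{ on }F_t,\qquad\mathbb E'h_t=0,\qquad\mathbb E'[h_t\zeta_t]=1.\tag{2}$$
Let $\beta_t=\mathbb E'[\zeta_t;F_t]$, and let $r_t$ be the conditional probability that some bin of $T\setminus\{t\}$ fires. When the denominators are nonzero, define
$$\kappa_t=\begin{cases}\beta_t&y=0,\\-\beta_t(1-r_t)/r_t&y=1,\end{cases}\qquad G=\prod_{t\in T}(1+\kappa_th_t),\qquad w=\frac{G\,\mathbf 1_{O_y}}{\mathbb P'(O_y)}.\tag{3}$$

**Lemma 4.** *If $|\kappa_th_t|\le1$ for all $t\in T$, then (3) is a balanced score, and*
$$\mathbb E'(G-1)^2\le\exp\Big(\sum_{t\in T}\kappa_t^2\,\mathbb E'h_t^2\Big)-1.$$
*The score is faithful if $y=1$, or if $T$ contains every bin with $\pi_t>0$.*

*Proof.* Under the product density $G$, the bins remain independent and keep their firing probabilities. Hence $\mathbb E'w=1$. For $t\in T$, the expectation $\mathbb E'[G\zeta_t;O_y]$ is a multiple of $\kappa_t-\beta_t$ if $y=0$, and equals $\beta_t+(\kappa_t-\beta_t)r_t$ if $y=1$. Both vanish. Bins outside $T$ are independent of $w$. The variance bound follows from $\mathbb E'G^2=\prod_t(1+\kappa_t^2\mathbb E'h_t^2)$, and faithfulness is immediate. ∎

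For two $m$-sets $I,I'$, put
$$z=\frac{|I\cap I'|}{m},\qquad z'=\frac{|I'\setminus I|}{N'-m},\qquad\rho=z-z'=\frac{z-p}{1-p}.$$
Sample $k$ synapses without replacement from $I$, and independently $k$ from its complement in the free set. Let $X_j$ and $Y_j$ indicate which members of the two samples lie in $I'$. Set
$$Q_k=\mathbb E\prod_{j=1}^k(X_j-Y_j).\tag{4}$$
Thus $Q_0=1$, $Q_1=\rho$ and $|Q_k|\le1$.

**Lemma 5.** *For a balanced score,*
$$\Gamma:=\mathbb E[w(I)w(I')]=1+\sum_{k_1+\dots+k_K\ge2}W_{\mathbf k}\prod_tQ_{k_t},\tag{5}$$
*where the $W_{\mathbf k}\ge0$ do not depend on $I,I'$ and sum to $\mathbb Ew^2-1$. If all bins have at most $d$ free spikes, only indices $k_t\le d$ occur.*

*Proof.* Under permutations of the free set, the functions on its $m$-subsets decompose into inequivalent, absolutely irreducible spaces $E_k$, with $0\le k\le\min(m,N'-m)$. The space $E_k$ is spanned by the functions
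$$\chi(I)=\prod_{j\le k}\big(\mathbf 1_I(i_j)-\mathbf 1_I(i'_j)\big)$$
with $2k$ distinct indices (see [14]). By Schur's lemma, for $\phi\in E_k$, $\phi'\in E_l$ and a uniform permutation $\sigma$,
$$\mathbb E[\phi(\sigma I)\phi'(\sigma I')]=\delta_{kl}\,Q_k\,\langle\phi,\phi'\rangle$$
for some number $Q_k$ depending on $I,I'$. Taking $\phi=\phi'=\chi$ and conditioning on $\chi(\sigma I)\ne0$ identifies this number with (4).

Fix the label, the profiles, and one set $B^\circ_t$ of $n_t$ free synapses for each $t$. Let $\tilde w(I_1,\dots,I_K)$ be the score evaluated at $a_t=|B_t^\circ\cap I_t|$. Drawing the bins is equivalent to substituting $I_t=\sigma_tI$, with independent uniform permutations $\sigma_t$. Decompose $\tilde w$ along the spaces $E_{k_1}\otimes\dots\otimes E_{k_K}$. This gives an expansion of the form (5), whose coefficients are the squared norms of the components.

The constant component is $1$. By symmetry, the covariance of $\tilde w$ with $\mathbf 1_{I_t}(i)$ takes one value for $i\in B_t^\circ$ and one value for $i\notin B^\circ_t$. Its sum over $B_t^\circ$ vanishes by balance, and its sum over all $i$ vanishes because $|I_t|=m$. So the components of total degree one are zero.

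If $k>n_t$, one of the $k$ pairs of $\chi$ avoids $B^\circ_t$. Exchanging that pair fixes $\tilde w$ and changes the sign of $\chi$, so components with $k_t>n_t$ are zero too. It remains to average over profiles and labels. ∎

**Lemma 6.** *Let $p$ stay in a compact subset of $(0,1)$, let $|\rho|\le1/2$, and put $\tau=|\rho|+N^{-1/2}$. Then $Q_2=\rho^2+O(1/N)$, and $|Q_k|\le C\tau^3$ uniformly in $k\ge3$.*

*Proof.* Let $D_j=X_j-Y_j$. Given the first pair, $D_2$ has mean $\rho+O(1/N)$, which proves the first claim. Given two pairs, $D_3$ has mean $\rho+e_1+e_2$, where $e_j=O(1/N)$ depends only on pair $j$. Since
$$\mathbb E[D_1e_1D_2]=\mathbb E[D_1e_1(\rho+O(1/N))],$$
and likewise for $e_2$, we get $Q_3=\rho^3+O(|\rho|/N+N^{-2})$.

For $3<k\le\sqrt N$, condition on all pairs but three. This changes $\rho$ by $O(N^{-1/2})$, so the bound for $Q_3$ applies.

For $k>\sqrt N$, note that $\mathbb P(D_1\ne0)=z+z'-2zz'\le(1+\rho^2)/2\le5/8$. Each of the first $\lfloor\sqrt N\rfloor$ factors is therefore nonzero with conditional probability at most $3/4$. Hence $|Q_k|\le(3/4)^{\lfloor\sqrt N\rfloor}$. ∎

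### B. A criterion for optimal storage

**Proposition 7.** *Let the labels be fair, let $p\to p_\infty\in(0,1)$, and let $M=\lfloor\alpha N\rfloor$ with $0<\alpha<H(p_\infty)$. Suppose that the following hold uniformly over the patterns.*

(i) *Every possible profile has $n_t\le N'/2$ and $\pi_t\le\pi_*$, where $\pi_*\to0$.*

(ii) $\sum_t\mathbb P(F_t)\to\log2$.

(iii) *For each $\varepsilon>0$, $\sum_t\mathbb P(\text{bin }t\text{ fires for both }I\text{ and }I')\to0$ uniformly over $|I\setminus I'|\ge\varepsilon N$.*

(iv) *For some $c_0\in(0,\log2)$, a balanced score can be chosen on the event $\mathcal R=\{y=1,\ \nu<c_0\}$ with $\mathbb E[w^2;\mathcal R]\to0$. This score is faithful except on a set of profiles of probability $o(1/N)$.*

*Then w.h.p. at least $2^{N(H(p_\infty)-\alpha-o(1))}$ sets $I$ classify all $M$ patterns correctly.*

If $\mathbb P(\nu<c_0)=o(1/N)$, then (iv) holds with $w\equiv1$.

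*Proof. The scores.* Outside $\mathcal R$, use (3) with $T=\{t:\pi_t>0\}$ and with $\zeta_t$ of variance one. For $t\in T$ we have $1\le n_t\le N'/2$. The variance of $a_t$ is thus bounded below, and $\mathbb E'\zeta_t^4\le C$. Hölder's inequality gives
$$\mathbb E'|\zeta_t|\ge c,\qquad|\beta_t|\le\mathbb E'[|\zeta_t|;F_t]\le C\pi_t^{3/4}.$$
Consequently $|\zeta_t|$ has integral at least $c/4$ on each of the events $\{\zeta_t>0\}\setminus F_t$ and $\{\zeta_t<0\}\setminus F_t$. By Cauchy–Schwarz, each event has probability at least $c^2/16$.

Divide the indicator of each event by its probability and take the difference. The result is bounded, has mean zero, and has covariance at least $c/2$ with $\zeta_t$. Rescaling it gives (2) with $|h_t|\le C$.

If $y=1$ and $\nu\ge c_0$, then $r_t$ and $\mathbb P'(O_1)$ are bounded below. For both labels, therefore, $|\kappa_t|\le C\pi_t^{3/4}$ and $\sum_t\kappa_t^2\le C\sqrt{\pi_*}\,\nu$. So Lemma 4 applies.

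The $\pi_t$ are independent, and (i) and (ii) give $\operatorname{Var}\nu\le\pi_*\mathbb E\nu\to0$. Thus $\nu\to\log2$ and $\mathbb P'(O_y)\to1/2$ in probability. Moreover $1/\mathbb P'(O_0)\le e^{2\nu}$, and $\mathbb Ee^{b\nu}\le\exp((e^b-1)\mathbb E\nu)$ is bounded for each fixed $b>0$. These bounds give uniform integrability, and together with (iv) we obtain
$$\mathbb E\big(w-2\cdot\mathbf 1\{\text{correct output}\}\big)^2\to0.$$

A fixed $I$ gives output $0$ with probability tending to $1/2$. By (iii), two sets with $|I\setminus I'|\ge\varepsilon N$ both do so with probability tending to $1/4$. Hence
$$\Gamma\le2+o(1)\ \text{ always},\qquad\Gamma=1+o(1)\ \text{ if }|I\setminus I'|\ge\varepsilon N.\tag{6}$$

*Small overlaps.* Let $W$ be the sum of the coefficients of total degree two in (5). Lemma 6 gives
$$\Gamma=1+W(\rho^2+O(1/N))+O(\tau^3).$$
Fix a small $\rho_0>0$ and evaluate this at $\rho=\rho_0+o(1)$. By (6), $W\le C\rho_0+o(1)$. Thus, with $C$ independent of $\rho_0$,
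$$\Gamma\le1+(C\rho_0+o(1))(\rho^2+1/N)\qquad\text{for }|\rho|\le\rho_0.\tag{7}$$

*The second moment.* Let $\mathcal Z=\sum_I\prod_\mu w^\mu(I)$, so that $\mathbb E\mathcal Z=\binom{N'}{m}$. The ratio $\mathbb E\mathcal Z^2/(\mathbb E\mathcal Z)^2$ is the average of $\prod_\mu\Gamma_\mu$ over independent uniform sets $I,I'$. For such sets, $\mathbb P(|\rho|\ge x)\le2e^{-cNx^2}$. We split the average into three parts.

- By (7), pairs with $|\rho|\le\rho_0$ contribute at most $1+C\rho_0+o(1)$.
- By (6), pairs with $|\rho|>\rho_0$ and $|I\setminus I'|\ge\varepsilon N$ contribute at most $e^{o(N)-cN\rho_0^2}$.
- Pairs with $|I\setminus I'|<\varepsilon N$ contribute at most $2^{N(\alpha+H(2\varepsilon)-H(p_\infty)+o(1))}$, which tends to zero for small $\varepsilon$.

Since $\rho_0$ is arbitrary, $\mathcal Z/\mathbb E\mathcal Z\to1$ in probability.

By Markov's inequality, $\sum_I\prod_\mu w^\mu(I)^2\le2^{M+o(N)}\mathbb E\mathcal Z$ w.h.p. By Cauchy–Schwarz, $\mathcal Z$ then has at least $2^{-M-o(N)}\mathbb E\mathcal Z$ nonzero terms. W.h.p. all scores are faithful, and each of these terms is a solution. ∎

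## IV. Conclusions

The optimal capacity predicted in [3] holds far outside the Gaussian regime, even when almost every time bin is empty. It first fails when consecutive integer thresholds force macroscopically different densities of on synapses. Extensive storage ends at a later scale, when some patterns lack the coincidences needed to make the neuron fire.

These results concern the existence of solutions, and give no efficient learning protocol. We have not treated $0/1$ synapses with $K<N$, the window $L_\theta\sim\log N$ left open by Theorem 1(b), or the exponents $\gamma=1+1/d$ in Theorem 3.

The oscillations rely on an integer-valued potential, as found in a clocked digital device. With a continuous membrane kernel the threshold can be tuned continuously, and it would be interesting to know how much of the troughs this fills.

## V. Appendix: entropy and capacity calculations

### A. Upper bounds in Theorem 1

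Since the labels are fair, each pair $(I,\theta)$ is a solution with probability $2^{-M}$. Markov's inequality gives the upper bounds in case (a).

Now let $K\ge N$. A bin is empty with probability $(1-f)^N=2^{-N/K}\ge1/2$. For $\theta\ge1$ and $|I|=m$, put $u=K\binom m\theta f^\theta$. Firing requires $\theta$ spikes in $I$, and exactly $\theta$ spikes, all in $I$, are enough. Therefore
$$2^{-N/K}u\le K\,\mathbb P(U_t\ge\theta)\le u,\qquad\Big(\frac{(m-\theta)_+}{Np_\theta}\Big)^\theta\le u\le\Big(\frac m{Np_\theta}\Big)^\theta.\tag{8}$$
Also $L_\theta\le N/\theta!$, so $L_\theta\ge1$ implies $\theta=o(\log N)$.

Take $M=\lfloor\alpha N\rfloor$ with $\alpha>0$. W.h.p. each label occurs at least $M/3$ times. We exclude three classes of pairs $(I,\theta)$.

First, w.h.p. the first pattern with label $0$ has an empty bin. This excludes $\theta\le0$.

Second, let $\theta_1$ be the least $\theta\ge1$ with $L_\theta<(1-\varepsilon)\log N$. A pattern has no bin with $\theta_1$ or more spikes with probability at least $(1-L_{\theta_1}/K)^K\ge N^{-1+\varepsilon}/2$. W.h.p. this happens for some pattern with label $1$, which excludes $\theta\ge\theta_1$.

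Third, by (8) the outputs $1$ and $0$ have probabilities at most $u$ and $e^{-u/2}$. Choose a constant $\Lambda$ such that one of these is at most $2^{-9/\alpha}$ whenever $u\notin[1/\Lambda,\Lambda]$. Given the labels, such a pair is a solution with probability $O(2^{-3N})$. A union bound excludes all of them.

For the remaining pairs, (8) gives
$$\Lambda^{-1/\theta}p_\theta\le m/N\le\Lambda^{1/\theta}p_\theta+\theta/N.$$
Since $p_\theta\le((1-\varepsilon)\log N)^{-1/\theta}$, we have $p_\theta/\theta=O(1/\log\log N)$. Thus $m/N=p_\theta+o(1)$ uniformly, and at most $2^{N(A_{1-\varepsilon}+o(1))}$ pairs remain. Markov's inequality gives the upper bounds in (b) and (c).

### B. Lower bound for $K\ge N$

Choose $\theta$ attaining $A_{1+\varepsilon}$, and write $L=L_\theta$. Passing to subsequences, assume $p_\theta\to p_\infty$. There is nothing to prove unless $0<p_\infty<1$. Then $L=p_\theta^{-\theta}\ge\log N$ forces $\theta\to\infty$, while $\theta=o(\log N)$ gives $L=N^{o(1)}$.

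*Choice of $m$.* Let $m$ be the least size of $I$ for which $K\mathbb P(U_t\ge\theta)\ge\log2$. It exists by (8). Switching one synapse changes this quantity by at most $Kf\lambda/(\theta-1)\to0$, because that synapse and at least $\theta-1$ others must spike. Hence
$$K\mathbb P(U_t\ge\theta)\to\log2,\qquad\log2\le u\le2,\qquad m/N\to p_\infty.\tag{9}$$

*Joint firing.* Let $|I\setminus I'|\ge\varepsilon'N$, and fix an integer $k$. The probability that a bin fires for $I$ and has at least $\theta+k$ spikes is at most $(u/K)\lambda^k/k!$.

If a bin has fewer spikes and fires for both sets, it contains a $\theta$-subset of $I$ with fewer than $k$ elements outside $I'$. By Chebyshev's inequality, these are an $o(1)$ fraction of all $\theta$-subsets of $I$. Letting $k\to\infty$ after $N\to\infty$, we get
$$K\,\mathbb P(\text{a bin fires for both }I\text{ and }I')\to0.\tag{10}$$

*Removing heavy bins.* Fix $\eta>0$ with $p_\infty<1-2\eta$. Call a bin *heavy* if it has at least $j=\lfloor(1+\eta)\theta\rfloor+1$ spikes. This has probability at most
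$$\lambda^j/j!\le(L/K)^{j/\theta}\le K^{-1-\eta+o(1)}.$$
The expected number of spikes in the heavy bins of $N$ patterns is at most $NKj\lambda^j/j!\le N^{1-\eta+o(1)}$. W.h.p. there are at most $N^{1-\eta/2}$ such spikes.

Condition on the positions and contents of the heavy bins, and switch off every synapse occurring in them. These bins can no longer fire, so we treat them as empty. Each pattern retains $(1-o(1))K$ other bins. They are independent, and their law is permutation invariant and within $o(1/K)$ of the original one in total variation.

We are now in the setting of section III, and (9) and (10) give conditions (ii) and (iii). For every profile, $a_t$ has mean at most $(1-\eta)\theta$ and variance at most $\theta$. Hence $\pi_t\le C/\theta$, which gives (i).

*Patterns with few coincidences.* To check (iv), let $T$ be the set of bins with exactly $\theta$ spikes, all free. Since $\theta(N-N')/N\to0$, its size is binomial with mean
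$$L'=(1+o(1))\,2^{-N/K}L.$$
We claim that $L'\ge(1+\varepsilon/2)\log N$. This is clear if $L\ge5\log N$. Otherwise $\theta=O(\log\log N)$, and $\lambda^\theta=\theta!L/K$ forces $\lambda\to0$. Then $2^{-N/K}\to1$, and the claim follows from $L\ge(1+\varepsilon)\log N$.

Each bin of $T$ fires with probability $\pi=\binom m\theta/\binom{N'}\theta\ge u/L$, so $L'\pi\ge1/3$ for large $N$. Take $c_0=1/6$. Then $\nu<c_0$ implies $|T|<L'/2$, an event of probability at most $e^{-L'/8}$.

On $\mathcal R$, if $|T|\ge\theta^2$, use (3) with this $T$ and the bounded functions $h_t$ from the proof of Proposition 7. We have $|\beta_t|\le C\sqrt\theta\,\pi$, and $r_t\ge c|T|\pi$ because $|T|\pi<c_0$. Thus $|\kappa_t|\le C\sqrt\theta/|T|$ and $\sum_t\kappa_t^2=o(1)$. The score is balanced and faithful, and $\mathbb E'w^2\le C/\pi^2\le CL^2$.

If $|T|<\theta^2$, put $w\equiv1$. Since $L\ge e^{c\theta}$, the Chernoff bound shows that this case has probability at most
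$$e^{-L'}(eL')^{\theta^2}=e^{-(1-o(1))L'}=o(1/N).$$
Altogether $\mathbb E[w^2;\mathcal R]\le CL^2e^{-L'/8}\to0$. This proves (iv), and Proposition 7 gives the lower bounds in (b) and (c) for $K\ge N$.

### C. Lower bound for $K\le N$

Here the synapses are $\pm1$, and all of them are free. Put $m_0=\lfloor N/2\rfloor$, and let $g(j)=\mathbb P(U_t\ge j)$ for $|I|=m_0$. Let $\theta$ be the largest integer with $Kg(\theta)\ge\log2$. Put $n_*=10(\lambda+\log N)=o(N)$, so that $\mathbb P(n_t>n_*)\le N^{-3}$.

*Size of the threshold.* Form $\ell=\lfloor(\log K)^{3/4}\rfloor$ disjoint blocks, each with $\lfloor m_0/\ell\rfloor$ on synapses and as many off synapses. In a given bin, the leftover synapses are silent with probability at least $1/2$.

The contribution of a block is a symmetric integer variable with variance $v\asymp\lambda/\ell$. By the Paley–Zygmund inequality, it is at least $\max(1,\sqrt{v/2})$ with probability at least $v/(8+24v)\ge c/\ell$. Since $(c/\ell)^\ell=K^{-o(1)}$, we get $\theta\ge\max(\ell,c\sqrt{\lambda\ell})$.

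If $\lambda<\log N$, then $\log K\sim\log N$. Whether or not this is the case, it follows that
$$\theta^2/n_*\ge c\sqrt{\log K},\qquad n_*/\lambda\le C\log K.\tag{11}$$

*Tails near the threshold.* For $a\le n_*$, the probability of $a+1$ spikes in $I$ is at least $c\lambda/n_*$ times that of $a$ spikes. So $g(\theta+1)\ge(c\lambda/n_*)(g(\theta)-N^{-3})$, which gives $g(\theta)\le C(\log K)/K$.

The sequence $g$ is log-concave, because $U_t$ is a shifted sum of independent Bernoulli variables. Since $g(0)\ge1/4$, for fixed $\varepsilon>0$ and $j>(1+\varepsilon)\theta$ we have
$$g(j)\le(4g(\theta+1))^{j/(\theta+1)}=o(1/K).\tag{12}$$
By monotonicity, both tail bounds also hold for $|I|\le m_0$.

*Joint firing.* Suppose $|I'|\le|I|\le m_0$ and $|I\setminus I'|\ge\varepsilon N$, with $\varepsilon<1/2$. Let $U,U'$ be the two potentials of a bin. Put
$$e_1=\frac{|I\setminus I'|}{|I|}\ge\varepsilon,\qquad e_0=\frac{|I'\setminus I|}{N-|I|}\le e_1.$$
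Given $a$ spikes in $I$ and $b$ outside, $U'$ has mean $a(1-2e_1)-b(1-2e_0)\le(1-2e_1)U$. For $\theta\le U\le(1+\varepsilon)\theta$, this mean is at most $(1-\varepsilon)\theta$. Hoeffding's bound, (11) and (12) give
$$\mathbb P(U\ge\theta,\,U'\ge\theta)\le g(\theta)\,e^{-\varepsilon^2\theta^2/(2n_*)}+o(1/K)=o(1/K).\tag{13}$$

*Verification of the criterion.* Condition every bin on $n_t\le n_*$ if $K>N^{1/4}$, and on the stronger bound $|n_t-\lambda|\le\sqrt\lambda\log N$ otherwise. Each bin violates its condition with probability at most $N^{-3}$. So the conditioning event holds w.h.p., and it changes the sums in (ii) and (iii) by $o(1)$.

For $m\le m_0$, Hoeffding's bound and (11) give (i) with $\pi_*=e^{-c\sqrt{\log K}}$, and (13) gives (iii). It remains to choose $m\sim N/2$ so that (ii) and (iv) hold.

If $K>N^{1/4}$, take the least $m$ with $K\mathbb P(U_t\ge\theta)\ge\log2$ in the original model. Applying (13) to $I'\subset I$ with $|I|=m_0$ shows that $m=m_0-o(N)$. By Chebyshev's inequality, switching one synapse off changes the firing probability by at most $f\lambda/(\theta-1)^2=o(1/K)$. This gives (ii). The Chernoff bound gives $\mathbb P(\nu<1/2)\le e^{-c/\pi_*}=o(1/N)$, which gives (iv).

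If $K\le N^{1/4}$, take $m=m_0$. For each allowed profile, $U_t$ has mean $O(1)$ and variance $\sigma^2(1+O(\log N/\sqrt\lambda))$, where $\sigma^2=\lambda(1-f)$. Let $\bar\Phi$ be the standard Gaussian tail. The Berry–Esseen theorem gives, uniformly in $j$,
$$\mathbb P'(U_t\ge j)=\bar\Phi(j/\sigma)+O(N^{-3/8}\log N).$$
The error is $o(1/K)$, and averaging gives the same estimate for $g(j)$. Hence $g(\theta)-g(\theta+1)=o(1/K)$, and every allowed profile has $\pi_t=(\log2+o(1))/K$. This gives (ii) and (iv).

Proposition 7 with $p_\infty=1/2$ completes the proof of Theorem 1. ∎

### D. Proof of Corollary 2

From (1),
$$\log p_\theta=\log\frac1\lambda-\frac{\log K-\log\theta!}{\theta},\qquad0<\log\frac{p_{\theta+1}}{p_\theta}=\frac{\log K}{\theta(\theta+1)}+O(1/\theta).\tag{14}$$
In regimes 1–4 we have $\log K\sim\log N$ and $\log(1/\lambda)=\Delta+O(1)$. Let $\theta$ be the largest integer with $p_\theta\le1/2$. Stirling's formula gives
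$$\theta\to\infty,\qquad\theta\sim\frac{\log N}{\Delta+\log\theta}.$$
The condition on $L_j$ in (1) reads $p_j\le(a\log N)^{-1/j}$. For $j=\theta+O(1)$, the right side tends to $1$ in regimes 1–3 and to $2^{-x}$ in regime 4. Set $H(p)=0$ for $p>1$.

In regime 1, the ratio $p_{\theta+1}/p_\theta$ tends to $1$. Thus $p_\theta\to1/2$ and $A_a\to1$.

In regime 2, the ratio tends to $r=e^{x^2}$, so
$$A_a=\max\{H(p_\theta),H(rp_\theta)\}+o(1).$$
As $p_\theta$ ranges over $[1/(2r),1/2]$, this maximum takes exactly the values between $H(1/(1+r))$ and $1$.

In regimes 3 and 4, the ratios near $\theta$ diverge. At most one forced density then lies in a given compact subset of $(0,1]$. If it tends to $p$, then $A_a\to H(p)$ in regime 3. In regime 4, $A_a\to H(p)$ for $p<2^{-x}$ and $A_a\to0$ for $p>2^{-x}$, and in all cases $A_a\le H(\min\{1/2,2^{-x}\})+o(1)$.

These values can all be realized. Multiplying $K$ by $e^b$, and rounding, shifts $\log p_j$ by $b(1-1/j)+o(1)$. In regimes 2–4 we can therefore make one forced density converge to any $p\in(0,1]$, with $|b|=O(1+\Delta^2/\log N)=o(\Delta)$. This does not change the regime. The upper endpoint in regime 4 follows by a diagonal argument.

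In regime 5, $L_j\le Ne^{-\Delta(j-1)}$ shows that every admissible $j$ is $o(\log\log N)$. Then $p_j\le(a\log N)^{-1/j}\to0$ uniformly. Theorem 1(b) now gives all the claims. ∎

## VI. Appendix: power-law resolution

Let $d\ge2$ be as in Theorem 3, and put
$$m_1=\frac{(d!/K)^{1/d}}{f},\qquad M_*=R_d\,m_1\log(N/m_1).$$
We must show that $M_c/M_*\to1$. By the assumption on $\gamma$, each of $m_1$, $N/m_1$, $L_d$ and $1/L_{d+1}$ grows like a positive power of $N$. Note that $\psi(u)\ge\max(\log2,u/2)$, and that $\psi$ decreases on $(0,\log2]$.

### A. Upper bound

Let $M=\lceil(1+\varepsilon)M_*\rceil$. Thresholds $\theta\le0$ are excluded as in section V A. Since $L_{d+1}\to0$, the first pattern with label $1$ excludes $\theta>d$ w.h.p.

Condition on labels which are $(1/2+o(1))M$ of each kind. Let $1\le\theta\le d$ and $|I|=m\ge\theta$, and let $u$ be as in (8). Uniformly in $u$, the outputs $0$ and $1$ have probabilities at most $e^{-(1-o(1))u}$ and $(1+o(1))(1-e^{-u})$. The pair $(I,\theta)$ is thus a solution with probability at most $e^{-(1-o(1))M\psi(u)}$.

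For $\theta=d$, (8) gives $m\le d+u^{1/d}m_1$. For $\theta<d$, it gives $m\le\theta+Cu^{1/\theta}K^{1-1/\theta}=o(\psi(u)m_1)$. In both cases $m\le(1+o(1))\psi(u)R_dm_1$. Therefore
$$\log\binom Nm\le m\log(eN/m)\le(1+o(1))\,\psi(u)M_*.$$
For $m\ge R_dm_1\log2$ the last step is immediate, and for smaller $m$ it follows from the monotonicity of $m\log(eN/m)$. The expected number of solutions is at most $dNe^{-c\varepsilon M_*}\to0$.

### B. Lower bound

Let $u$ attain the maximum defining $R_d$, so that $u\ge\log2$. Take $m=\lfloor u^{1/d}m_1\rfloor$, $\theta=d$ and $M=\lfloor(1-\varepsilon)M_*\rfloor$.

Bins with more than $d$ spikes contain at most $M(d+1)L_{d+1}=o(N)$ spikes in expectation. Remove them as in section V B. In each pattern, only the set $T$ of bins with exactly $d$ spikes, all free, can now fire. By the Chernoff bound, w.h.p. $|T|\sim L_d$ uniformly over the patterns.

Condition on such profiles, and on labels which are $(1/2+o(1))M$ of each kind. Each bin of $T$ fires with probability $\pi\sim p^d$, and
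$$|T|\pi\to u,\qquad M\psi(u)=(1-\varepsilon+o(1))\,m\log(1/p).\tag{15}$$

Use (3) with $\zeta_t=a_t-pd$ and
$$h_t=\frac{\mathbf 1\{a_t=1\}}{\mathbb P'(a_t=1)}-\frac{\mathbf 1\{a_t=0\}}{\mathbb P'(a_t=0)}.$$
This satisfies (2) because $d\ge2$. Both $|h_t|$ and $\mathbb E'h_t^2$ are $O(1/p)$, while $\kappa_t=O(p^d)$. By Lemma 4, the score is balanced and faithful, and $\mathbb E'(G-1)^2=O(p^{d-1})\to0$.

A bin of $T$ fires for both $I$ and $I'$ with probability $\pi(z^d+o(1))$. Hence $\Gamma=\varphi_y(z^d)+o(1)$ uniformly in $z$, where
$$\varphi_0(v)=e^{uv},\qquad\varphi_1(v)=1+\frac{e^{uv}-1}{(e^u-1)^2}.$$
Since $u\ge\log2$, both functions are convex combinations of $1$ and $e^{uv}$, and so they are log-convex. It follows that $\log\varphi_y(z^d)\le z\log\varphi_y(1)$, and
$$\sum_\mu\log\Gamma_\mu\le M(z\psi(u)+o(1)).\tag{16}$$

For small $z$ we use Lemma 5. For $2\le k\le d$ we have $\mathbb E[X_1\cdots X_k]=z^k+O(z/m)$ and $\mathbb E[Y_1\cdots Y_k]=z'^k+O(p/m)$. Expanding (4) gives $Q_k=\rho^k+O((z+p)/m)$. Therefore
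$$\sum_\mu\log\Gamma_\mu\le CM\left((z-p)^2+\frac{z+p}{m}\right).\tag{17}$$

We now average $\prod_\mu\Gamma_\mu$ over uniform $I,I'$. A given value $z\ge(\log N)^{-2}$ has probability at most
$$(ep/z)^{zm}=\exp\big(-(1-o(1))\,zm\log(1/p)\big).$$
Fix a small constant $z_0$, and use (17) for $z\le z_0$ and (16) for $z>z_0$. By (15), the values $z\ge(\log N)^{-2}$ contribute $o(1)$ in total.

For $0\le x\le(\log N)^{-2}$, Bernstein's bound gives
$$\mathbb P(|z-p|\ge x)\le2\exp\big(-mx^2(\log N)^2/4\big).$$
Since $M=O(m\log N)$, integrating (17) against this tail shows that the values $z<(\log N)^{-2}$ contribute at most $1+O(1/\log N)$. Thus $\mathbb E'\mathcal Z^2\le(1+o(1))(\mathbb E'\mathcal Z)^2$, and w.h.p. a solution exists.

### C. The case $\gamma>2$

Take $M$ of order $\log N$. W.h.p. no bin contains two spikes, and every pattern has an empty bin. Only $\theta=1$ can then produce both outputs, and the output is $1$ exactly when some on synapse spikes.

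As in the simplest decoder of group testing [15], the best choice of $I$ is the set of all synapses which are silent in every pattern with label $0$. A synapse is silent in a pattern with probability exactly $1/2$. Given typical labels, $|I|$ is therefore binomial with mean $N2^{-(1/2+o(1))M}$.

For $M\sim(2+\varepsilon)\log_2N$, this set is empty w.h.p., and there is no solution. For $M\sim(2-\varepsilon)\log_2N$, it has at least $N^{\varepsilon/3}$ elements w.h.p. It then misses some pattern with label $1$ with probability at most $M2^{-|I|}\to0$. This completes the proof of Theorem 3. ∎
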